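# Inference and Cleaning for Nearly Sound Constraints under Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden-state inference from nearly sound constraints. The state and the constraint scopes are arbitrary, and each constraint is independently exposed to corruption with probability at most $\varepsilon$. An adversary then chooses all the constraints, keeping the unexposed ones true. For every finite constraint language of bounded width, we give a randomized polynomial-time algorithm that violates a fraction $O(\varepsilon+\log\log d/\log d)$ of the constraints, where $d$ is the number of constraints per variable. Without independence, the Unique Games Conjecture forces a fraction of order $1/\log(1/\varepsilon)$ already for Horn clauses, at any density. We also show that arbitrary $k$-ary constraints on $n$ variables with $q$ values can be cleaned without being solved. For fixed $k,q,\delta$ and a large enough multiple of $n^{k/2}$ constraints ($n^{k/2}\sqrt{\log n}$ for odd $k$), we delete a fraction at most $q^k\varepsilon+\delta$ and leave a fraction at most $\delta$ false. The coefficient $q^k$ is optimal.

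## 1 Introduction

We ask when rarely violated constraints support efficient inference. Fern [2005] reduces sequential inference in the simple-transition model to *single-state minimization (SSM)*, which for logical constraints is a MAX-SAT problem. He solves SSM by searching for a few Horn constraints whose removal restores satisfiability. The search can be exponential in the number of violations, and the "nearly sound" assumption behind it is left informal. The earlier system of Fern and Givan [2004] instead cleans its input with a heuristic and treats the remainder as sound.

The obvious formalization is that some state violates only an $\varepsilon$ fraction of the constraints. This gives a discouraging answer. Call the fraction violated by an algorithm's output its *loss*. For languages of bounded width, which are those decided by local consistency, Barto and Kozik [2016] obtain loss $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$. Under the Unique Games Conjecture, efficient algorithms must lose $\Omega(1/\log(1/\varepsilon))$ on Horn clauses [Guruswami and Zhou, 2012] and $\Omega(\sqrt\varepsilon)$ on MAX-CUT [Khot *et al.*, 2007]. Duplicating constraints shows that these bounds hold at any density.

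We require instead (in Section 2) that *each* constraint be rarely violated, with independent opportunities for violation. This is a semi-random model that Kolla *et al.* [2011] studied for unique games. After preparing some noise bounds in Section 3, we prove our main result in Section 4. In this model every bounded-width language admits loss *linear* in $\varepsilon$, plus a term that vanishes as the number of constraints per variable grows. A density independent of the number of variables suffices, at any fixed arity. Section 5 carries the result over to sequences.

Next, in Section 6, we give a cleaning procedure for arbitrary $k$-ary constraints, including NP-hard ones, given roughly $n^{k/2}$ of them. Finally, Section 7 shows that its deletion rate is optimal. Assuming that noisy sparse linear systems are pseudorandom, it also shows that the exponent $k/2$ is optimal, and that bounded width is the exact boundary for inference among languages with constants and all ternary definable relations. Our guarantees concern cost. We do not claim to recover the hidden state, which need not be identifiable.

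## 2 Problem Setup

A *state* $s$ assigns to each of $n$ variables a value in a domain $D$ of size $q\ge2$. An *instance* has constraints $e=1,\dots,M$. Each has a *scope*, which is a tuple of at most $k$ distinct variables, and a relation $R_e$. Scopes may repeat. We write $s[e]$ for the values of $s$ on the scope, and say that $s$ *violates* $e$ if $s[e]\notin R_e$. The *density* is $d=M/n$. We treat $k$ and $q$ as constants.

An instance is *$\varepsilon$-sound* if it is generated as follows.

1. The scopes and a hidden state $s^*$ are fixed arbitrarily.
2. Independent variables $Z_e\in\{0,1\}$ are drawn, with $\mathbb E Z_e\le\varepsilon$.
3. The relations are chosen arbitrarily, with full knowledge of $s^*$ and $Z$, subject to $s^*[e]\in R_e$ whenever $Z_e=0$.

An algorithm receives the instance and $\varepsilon$. A constraint is *false* if $s^*$ violates it.

**Example 1.** *In Fern's model, each ground Horn rule and each observation give one constraint. Its relation is a Horn clause if the rule's observation tests succeed, and otherwise allows everything. Its scope does not depend on the observation. While the state persists, the instance is $\varepsilon$-sound provided the ground rules fail independently with probability at most $\varepsilon$. With $N$ objects and binary state predicates, a three-variable rule observed for $L$ frames gives density $\Theta(NL)$.*

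A *language* $\Gamma$ is a finite set of relations on $D$. An instance is *over* $\Gamma$ if each relation belongs to $\Gamma$ or allows everything. The language has *bounded width* if local consistency checking at some fixed level refutes every unsatisfiable instance. Examples include Horn clauses of bounded length, 2-SAT, and unique games. A *polymorphism* is an operation on $D$ that, applied coordinatewise, preserves each relation of $\Gamma$. A relation is *definable* from $\Gamma$ if it can be expressed using $\Gamma$, equality, conjunction, and existential quantification.

We use the following standard facts [Barto and Kozik, 2016, Section 3]. Bounded width is preserved by adding definable relations, by passing to the core, and by adding the singleton unary relations (*constants*) to a core. Satisfiable bounded-width instances can be solved in polynomial time.

As usual, we treat semidefinite programs (SDPs) as solved exactly. Inverse-polynomial accuracy suffices throughout.

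## 3 Uniform Noise Bounds

Our algorithms compute weights from the corrupted instance, so we need noise bounds that hold for all possible weights at once. For $F\subseteq\mathbb R^M$ let
$$\mathrm{Rad}(F)=\mathbb E\sup_{f\in F}\sum_e\sigma_ef_e,$$
where the $\sigma_e$ are independent uniform signs. This quantity is subadditive under sums of sets. Applying an $L$-Lipschitz function to each coordinate multiplies it by at most $L$. We call this *contraction* [Shalev-Shwartz and Ben-David, 2014, Lemma 26.9].

**Lemma 1.** *Let $F\subseteq[0,B]^M$ be nonempty and fixed before $Z$ is drawn. For $t>0$, with probability at least $1-e^{-2t}$,*
$$\sup_{f\in F}\sum_e(Z_e-\varepsilon)f_e\le \mathrm{Rad}(F)+B\sqrt{tM}.$$

**Proof:** Since $f\ge0$, replacing $\varepsilon$ by $\mathbb EZ_e$ can only increase the supremum. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality and symmetry, the new supremum has expectation at most $\mathbb E\sup_f\sum_e\sigma_e|Z_e-Z'_e|f_e$. By contraction this is at most $\mathrm{Rad}(F)$. Changing one $Z_e$ changes the supremum by at most $B$, so McDiarmid's inequality finishes the proof. □

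**Lemma 2.** *Give each $e$ two indices $a(e)$ and $b(e)$, each from a set of size at most $N$. Let $F$ consist of the vectors $(\langle\xi_{a(e)},\zeta_{b(e)}\rangle)_e$, where all $\xi_a$ and $\zeta_b$ have norm at most 1. Then $\mathrm{Rad}(F)\le3\sqrt{NM}$.*

**Proof:** By Grothendieck's inequality [Krivine, 1979], the supremum over vectors is at most $1.783$ times the maximum over scalars $\xi_a,\zeta_b\in\{\pm1\}$. This maximum is over at most $2^{2N}$ sums of $M$ independent signs. Its expectation is therefore at most $\sqrt{4NM\ln2}$. □

## 4 SSM for Bounded-Width Constraints

The usual relaxation of SSM minimizes total violation. Its optimum may violate every constraint slightly, and rounding can greatly amplify these errors. We instead seek a solution that satisfies all but roughly $O(\varepsilon M)$ constraints up to a *multiplicative* error in the relevant probabilities. Such errors turn out to be harmless in rounding.

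**Theorem 1.** *Let $\Gamma$ be a bounded-width language with $q$ values and arity at most $k$. There are a constant $C_\Gamma$ and a randomized polynomial-time algorithm with the following property. Given an $\varepsilon$-sound instance over $\Gamma$ of density $d\ge16$, with probability at least $1-2^{-n}$ the algorithm returns a state that violates at most*
$$\Big(k^2q^2\varepsilon+C_\Gamma\frac{\log\log d}{\log d}\Big)M$$
*constraints.*

The proof occupies this section. First choose a unary polymorphism $\pi$ with smallest image. Replace $s^*$ by $\pi\circ s^*$ and restrict every relation to $\pi(D)$. The instance is still $\varepsilon$-sound, and its language is the core of $\Gamma$. We may therefore assume that $\Gamma$ contains all constants and that $|D|\le q$.

Let $H$ be the largest integer with $4k^2H^{8H+9}\le\sqrt d$, and put $\theta=H^{-4(H+1)}$. Then $H=\Theta(\log d/\log\log d)$. By enlarging $C_\Gamma$, we may assume that $d$, and hence $H$, is sufficiently large in terms of $k$ and $q$.

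**The Relaxation.** Consider a unit vector $v_0$ and vectors $v_{i,a}$, for variables $i$ and values $a$, such that
$$\sum_av_{i,a}=v_0,\qquad \langle v_{i,a},v_{i,b}\rangle=0\ \ (a\ne b),\qquad\langle v_{i,a},v_{j,b}\rangle\ge0 .$$
An *event* of $e$ is a condition "$s_i=a$" or "$s_i=a$ and $s_j=b$" on distinct variables of its scope. Its *mass* is $\|v_{i,a}\|^2$ or $\langle v_{i,a},v_{j,b}\rangle$, respectively. The masses for a pair of variables form a probability distribution, whose marginals are the single-variable masses. Each constraint has at most $m=k^2q^2/2$ events.

Write $y_{e,u}$ for the mass of event $u$ of $e$, and let $\mathcal K$ be the compact convex set of attainable vectors $y$. This set depends only on the scopes. It contains the 0/1 vector $x^*$ that indicates the events true in $s^*$.

A set $W$ of events of $e$ *covers* $u$ if every tuple of $R_e$ that makes $u$ true also makes some member of $W$ true. The pair $(e,u)$ is *unsupported* at $y$ if some cover $W$ satisfies
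$$y_{e,u}>2\sum_{u'\in W}y_{e,u'}+\theta. \tag{1}$$
For example, an event that $R_e$ forbids has the empty cover, so it is unsupported once its mass exceeds $\theta$. Let $U(y)$ be the number of unsupported pairs.

**Perceptron Updates.** The function $U$ is not convex. However, whenever $U(y)$ is large we can compute a hyperplane that separates $y$ from the unknown $x^*$.

**Lemma 3.** *With probability at least $1-e^{-2n}$, a polynomial-time algorithm finds $y\in\mathcal K$ with $U(y)\le(2m\varepsilon+4/H)M$.*

**Proof:** Let $h(z)=1/(z+\theta)$. Given $y$, choose for each unsupported pair a cover $W_{e,u}$ satisfying (1), and define the linear function
$$L_y(x)=\sum_{(e,u)\text{ unsupported}}h(y_{e,u})\Big(x_{e,u}-\sum_{u'\in W_{e,u}}x_{e,u'}\Big)-\varepsilon\sum_{\text{all }(e,u)}h(y_{e,u})\,x_{e,u}.$$
At $x=y$, inequality (1) makes each parenthesis larger than $(y_{e,u}+\theta)/2$. Each term of the second sum is at most 1. Hence
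$$L_y(y)\ge U(y)/2-m\varepsilon M. \tag{2}$$

At $x=x^*$, each parenthesis is at most $x^*_{e,u}$. If $Z_e=0$ it is at most 0, by the definition of a cover. Hence
$$L_y(x^*)\le\sum_e(Z_e-\varepsilon)f_e(y),\qquad\text{where } f_e(y)=\sum_uh(y_{e,u})\,x^*_{e,u}.$$

The family $F=\{f(y):y\in\mathcal K\}$ depends only on the scopes and $s^*$. The sum $f_e(y)$ has at most $k^2$ nonzero terms, one for each position or pair of positions in the scope. Each term has the form $h(\langle v_{i,s^*_i},v_{j,s^*_j}\rangle)$, possibly with $i=j$. On $[0,1]$ the function $h$ is bounded by $\theta^{-1}$ and is $\theta^{-2}$-Lipschitz. Subadditivity, contraction, and Lemma 2 give $\mathrm{Rad}(F)\le3k^2\theta^{-2}\sqrt{nM}$. By Lemma 1 with $t=n$, with probability at least $1-e^{-2n}$,
$$L_y(x^*)\le4k^2\theta^{-2}\sqrt{nM}\le M/H\quad\text{for all }y\in\mathcal K. \tag{3}$$

Assume (3) and start anywhere in $\mathcal K$. While $U(y)$ exceeds the stated bound, let $G$ be the coefficient vector of $L_y$, and replace $y$ by the Euclidean projection onto $\mathcal K$ of
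$$y-\frac{M}{H\|G\|^2}\,G .$$
By (2) and (3), $\langle G,y-x^*\rangle\ge M/H$. Projection cannot increase the distance to $x^*$, so the update lowers $\|y-x^*\|^2$ by at least $M^2/(H\|G\|)^2$.

The vector $G$ has at most $mM$ coordinates, each of magnitude at most $(m+1)/\theta$. Initially $\|y-x^*\|^2\le mM$. There are thus at most $(m(m+1)H/\theta)^2=O(d)$ updates, each computed by an SDP. We stop after this many in any case. □

**A Satisfiability Criterion.** Consider an instance with a nonempty set $P_i\subseteq D$ for each variable, such that every relation projects onto $P_i$ at each variable $i$ of its scope. A *step* $\lambda=(e,i,j)$ goes from one variable of $e$ to another, and its reverse is $-\lambda=(e,j,i)$. For $B\subseteq P_i$, let $B+\lambda$ be the set of values at $j$ of those tuples in the relation of $e$ whose value at $i$ lies in $B$. A *walk* is a sequence of consecutive steps. We extend the notation to walks, writing $p+p'$ for concatenation and $tp$ for $t$ repetitions.

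We use the following theorem on "jpq consistency", which applies to relations of any arity.

**Fact** [Kozik, 2021]. *Let $\Gamma$ have bounded width and contain all constants. Consider an instance as above whose relations and sets $P_i$ are preserved by the polymorphisms of $\Gamma$. Suppose that for every variable $i$ and all closed walks $p,p'$ at $i$, there is a $t$ such that*
$$a\in\{a\}+t(p+p')+p\quad\text{for all }a\in P_i. \tag{4}$$
*Then the instance is satisfiable.*

**Rounding.** We adapt the scheme of Barto and Kozik [2016], which uses a random threshold, layers of vectors, and random separation. We must work at the original arity. Their reduction to binary constraints adds a variable for each constraint, which would destroy the density needed for (3).

**Lemma 4.** *Given any $y\in\mathcal K$, a randomized polynomial-time algorithm finds a satisfiable subset of the constraints. It discards the constraints that have an unsupported event, and $O(M/H)$ others in expectation.*

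**Proof:** *Thresholding.* Choose $r$ uniformly from $\{1,\dots,H\}$. Put $\alpha=H^{-4r}$ and $\beta=\alpha H^{-4}$, so that $\beta\ge\theta$. As $H$ is large,
$$\alpha\le1/q,\qquad(2m+1)\beta<\alpha,\qquad q^2\beta\le\alpha/2 .$$
An event is *heavy* if its mass is at least $\alpha$, and *light* if its mass is below $\beta$. Discard every constraint with an unsupported event. Also discard every constraint with an event that is neither heavy nor light. The intervals $[\beta,\alpha)$ for different $r$ are disjoint, so the second rule affects a given constraint with probability at most $m/H$.

Let $P_i=\{a:\|v_{i,a}\|^2\ge\alpha\}$, which is nonempty. For each remaining $e$, let $R'_e$ consist of the tuples of $R_e$ that make only heavy events true.

Every heavy event $u$ of $e$ is true in some tuple of $R'_e$. Otherwise the light events would cover $u$, and since $u$ is not unsupported we would have $\alpha\le y_{e,u}\le2m\beta+\theta<\alpha$. Thus $R'_e$ projects onto $P_i$ at each of its variables, and onto exactly the heavy pairs at any two of its variables. From now on, steps refer to the relations $R'_e$.

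*Labels.* For $B\subseteq D$ write $v_{i,B}=\sum_{a\in B}v_{i,a}$. Take a step $\lambda=(e,i,j)$, a set $B\subseteq P_i$, and $B'=B+\lambda$. We always have $B\subseteq B'-\lambda$. Call $(B,\lambda)$ *tight* if equality holds.

Let $\mu_1$ be the total mass of $B\times(D\setminus B')$ and $\mu_2$ the total mass of $(D\setminus B)\times B'$. Then
$$\|v_{j,B'}\|^2-\|v_{i,B}\|^2=\mu_2-\mu_1,\qquad\|v_{j,B'}-v_{i,B}\|^2=\mu_1+\mu_2 .$$
All pairs counted by $\mu_1$ are light. In the tight case, so are all pairs counted by $\mu_2$, and $\mu_1+\mu_2\le q^2\beta$. Otherwise $\mu_2$ counts a heavy pair, and $\mu_2-\mu_1\ge\alpha/2$.

Draw independent uniform shifts $\omega_0,\dots,\omega_H\in[0,1)$ and standard Gaussian vectors $g_1,\dots,g_H$. The *level* of $(i,B)$ is $\lfloor2\|v_{i,B}\|^2/\alpha+\omega_0\rfloor$. Its *label* consists of its level together with the $H$ integers
$$\lfloor\langle g_l,v_{i,B}\rangle/\sqrt\alpha+\omega_l\rfloor,\qquad l=1,\dots,H.$$

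A uniformly shifted floor separates two reals with probability at most their distance. So for a tight pair, the labels of $(i,B)$ and $(j,B')$ differ with probability at most $2q^2H^{-4}+H\cdot qH^{-2}$. Distinct subsets of one $P_i$ have vectors at distance at least $\sqrt\alpha$. Their labels therefore agree with probability at most $\Pr(|N(0,1)|<1)^H\le0.7^H$.

Discard $e$ if one of its tight pairs changes label, or if at one of its variables two distinct subsets of $P_i$ share a label. Each constraint has a constant number of such conditions, so it is discarded with probability $O(1/H)$. The remaining instance has three properties.

- (a) No step lowers the level.
- (b) A step that keeps the level is tight and keeps the label.
- (c) At any variable of a remaining constraint, the label determines the subset.

*Consistency.* Let $p,p'$ be closed walks at $i$, put $c=p+p'$, and fix $a\in P_i$. We may assume that $c$ is nonempty. The set $B=\bigcup_{t\ge1}(\{a\}+tc)$ satisfies $B+c\subseteq B$, so the level of $B+c$ is at most that of $B$. By (a) and (b), every step along $c$ starting from $B$ is tight and keeps the label. By (c), $B+c=B$. Reversing the tight steps one at a time gives $B-c=B$.

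Since $\{a\}+c$ is a nonempty subset of $B$, we get $a\in B-c=B$. Thus $a\in\{a\}+t_ac$ for some $t_a\ge1$, and likewise for every multiple of $t_a$.

Now follow $p,p',p,p',\dots$ starting from $\{a\}$. The level is nondecreasing and bounded, so it is eventually constant. By (b) and (c), $\{a\}+tc+p=\{a\}+tc$ for all large $t$. A large common multiple of the numbers $t_a$ therefore satisfies (4).

Finally, close each $P_i$ and each $R'_e$ under the polymorphisms of $\Gamma$. The closure of $R'_e$ lies in $R_e$ and projects onto the closures of the sets $P_i$. An element of the closure of $P_i$ has the form $f(a_1,\dots,a_l)$, where $f$ is a polymorphism and $a_1,\dots,a_l\in P_i$. Applying $f$ to the sequences of tuples that witness (4) for $a_1,\dots,a_l$ proves (4) for this element. By the Fact, the remaining constraints are satisfiable. □

**Proof of Theorem 1:** Compute $y$ by Lemma 3. Run Lemma 4 independently $2n$ times and solve the largest subset obtained. By Markov's inequality, with probability at least $1-4^{-n}$ this subset omits at most $U(y)+O(M/H)$ constraints. The theorem follows, since $2m=k^2q^2$ and $e^{-2n}+4^{-n}\le2^{-n}$. □

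## 5 Extending to Sequences

**Simple-Transition Models.** Suppose that each of $T$ observations supplies some constraints, $M$ in total. The scopes and the hidden state sequence are fixed before $Z$ is drawn, and a constraint with $Z_e=0$ is satisfied by the hidden state at its own time. A state sequence costs 1 per violated constraint and $K\ge0$ per transition.

**Corollary 1.** *Fix a bounded-width language and $\delta>0$. There are a constant $d_0$ and a randomized polynomial-time algorithm with the following property. If the hidden sequence has $J$ constant segments, then with probability at least $1-J2^{-n}$ the algorithm returns a sequence of cost at most*
$$(k^2q^2\varepsilon+\delta)M+(J-1)K+d_0nJ .$$

**Proof:** Choose $d_0\ge16$ so that the second term in Theorem 1 is at most $\delta$ for all $d\ge d_0$. Run that algorithm on every window with at least $d_0n$ constraints, and use an arbitrary state on each other window. Fern's dynamic program SSM-DP finds the segmentation that minimizes the sum of the resulting window costs plus $K$ per boundary. Its value is at most that of the true segmentation. There each short segment costs at most $d_0n$, and Theorem 1 applies to the others. □

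**Limited Dependence.** Suppose that the constraints fall into $b$ classes, with the $Z_e$ independent only within each class. Applying Lemma 1 to each class replaces $\sqrt{nM}$ by $\sqrt{bnM}$ in (3). Theorem 1 then holds with $d/b$ in place of $d$ and failure probability at most $b2^{-n}$. This covers fixed integer weights up to $b$, viewed as repeated constraints.

**Fixed Horn Rules.** Example 1 has extra structure that permits an elementary algorithm. Suppose that each $e$ has a known Horn clause, of any length, fixed before $Z$. Its relation is either that clause (then $e$ is *active*) or allows everything.

**Proposition 1.** *For $\varepsilon$-sound instances of this form, thresholded forward chaining succeeds with probability at least $1-(n+1)/n^2$ in the following sense. It derives only variables that are true in $s^*$, and it violates at most $\varepsilon M+\sqrt{(n+1)M\ln n}$ constraints.*

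**Proof:** Treat **false** as head $0$. Let $M_i$ count the clauses with head $i$, and put $\tau_i=\varepsilon M_i+\sqrt{M_i\ln n}$. Start with all variables false. Set $i\ge1$ to true once more than $\tau_i$ active clauses with head $i$ have true bodies.

By Hoeffding's inequality, with the stated probability each head $i$ has at most $\tau_i$ clauses with $Z_e=1$. Induction then shows that every derived variable is true in $s^*$. At termination at most $\tau_i$ clauses with head $i\ge1$ are violated. A violated clause with head $0$ is also violated by $s^*$, so there are at most $\tau_0$ of them. Summing and applying Cauchy–Schwarz gives the bound. □

## 6 Cleaning Arbitrary Constraints

We now drop all assumptions on the language. Finding a good state may then be NP-hard even without noise, but we can still remove almost all false constraints. We assume that every scope has exactly $k\ge2$ variables, padding with ignored variables if needed. Let $M_k(n)=n^{k/2}$ for even $k$, and $M_k(n)=n^{k/2}\sqrt{\log n}$ for odd $k$.

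**Theorem 2.** *For fixed $k$, $q$, and $\delta\in(0,1)$, there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Given an $\varepsilon$-sound instance with arbitrary relations and $M\ge CM_k(n)$, with probability $1-e^{-\Omega(M)}$ the algorithm deletes at most $(q^k\varepsilon+\delta)M$ constraints and leaves at most $\delta M$ false constraints.*

A *product vector* has entries $\prod_{l=1}^kX^l_{e_l}$, where $X^1,\dots,X^k\in\{0,1\}^n$ and $e_l$ is the $l$'th variable of $e$. For each tuple $a\in D^k$, the indicator of $\{e:s^*[e]=a\}$ is a product vector. We first need a tractable relaxation of these vectors that is too small to fit noise.

**Lemma 5.** *For every $\kappa>0$ there is a $C$ such that, if $M\ge CM_k(n)$, we can construct in polynomial time from the scopes alone a set $\mathcal T\subseteq[0,1]^M$ with these properties. It contains all product vectors, linear optimization over it is a polynomial-size SDP, and $\mathrm{Rad}(\mathcal T)\le\kappa M$.*

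**Proof:** For even $k$, let $a(e)$ and $b(e)$ be the two halves of the scope. Intersect the set in Lemma 2, for $N=n^{k/2}$, with $[0,1]^M$.

For odd $k$, write each scope as $(i(e),a(e),b(e))$, where $i(e)$ is one variable and the other two parts have equal length. Put $N=n^{(k-1)/2}$ and fix a large integer $c$. We split the constraints into two parts and relax each separately.

While some pair $(i,a)$ or $(i,b)$ is shared by at least $c$ remaining constraints, remove those constraints as a *bundle*. There are at most $M/c$ bundles. On bundled constraints, a product vector is a factor depending on the bundle times a factor depending on the rest of the scope. The second factor has at most $2N$ possible indices. Lemma 2 gives a relaxation of this part with complexity at most $3M/\sqrt c+3\sqrt{2NM}$.

For each $i$, the remaining pairs $(a(e),b(e))$ form a bipartite multigraph with degrees below $c$. Greedily split it into at most $2c$ matchings. Cut the matchings into *groups* of size at most $\lceil M/n\rceil$, giving at most $(2c+1)n$ groups in total.

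Introduce vectors $\xi_{a,a'}$ and $\zeta_{b,b'}$ of norm at most 1. For each group $\gamma$, require that the matrix
$$Q^\gamma_{ee'}=\langle\xi_{a(e),a(e')},\zeta_{b(e),b(e')}\rangle\qquad(e,e'\in\gamma)$$
be symmetric and satisfy $Q^\gamma\succeq y^\gamma(y^\gamma)^\top$, where $y^\gamma$ is the restriction of $y$ to $\gamma$. By Schur complements these are semidefinite constraints. A product vector $y_e=X_{i(e)}A_{a(e)}B_{b(e)}$ is feasible with $\xi_{a,a'}=A_aA_{a'}$ and $\zeta_{b,b'}=B_bB_{b'}$, because $i(e)$ is constant on each group.

On this part, Cauchy–Schwarz gives
$$\Big(\sum_e\sigma_ey_e\Big)^2\le(2c+1)n\,(M+S),\qquad S=\sum_\gamma\sum_{e\ne e'\in\gamma}\sigma_e\sigma_{e'}Q^\gamma_{ee'}. \tag{5}$$
Let $E^\gamma$ be the $N^2\times N^2$ matrix with entry $\sigma_e\sigma_{e'}$ in row $(a(e),a(e'))$ and column $(b(e),b(e'))$, for each ordered pair $e\ne e'$ in $\gamma$. These matrices are independent and have mean zero. Each has at most one nonzero entry per row and column, because a group is a matching. Together they have at most $P=2M^2/n$ nonzero entries.

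Put $\nu=P/N^2=2M^2/n^k$. Let $\Delta_1$ be the diagonal matrix whose entry for a row is $\nu$ plus the number of matrices $E^\gamma$ that are nonzero in that row. Define $\Delta_2$ in the same way for columns. Both have trace at most $2P$. With $Y^\gamma=\Delta_1^{-1/2}E^\gamma\Delta_2^{-1/2}$, every feasible solution therefore has
$$S\le2P\,\Big\|\sum_\gamma Y^\gamma\Big\|.$$

We have $\|Y^\gamma\|\le1/\nu$. The sums $\sum_\gamma Y^\gamma(Y^\gamma)^\top$ and $\sum_\gamma(Y^\gamma)^\top Y^\gamma$ are diagonal with entries at most $1/\nu$. The matrix Bernstein inequality [Tropp, 2015, Theorem 6.1.1] gives
$$\mathbb E\Big\|\sum_\gamma Y^\gamma\Big\|\le\sqrt{\frac{2\ln(2N^2)}{\nu}}+\frac{\ln(2N^2)}{3\nu}=O(1/C),$$
since $\nu\ge2C^2\log n$. By (5) and Jensen's inequality, this part has complexity $O(M\sqrt{c/C})$.

Let $\mathcal T$ be the Cartesian product of the two relaxations, intersected with $[0,1]^M$. Choosing first $c$ and then $C$ large enough proves the lemma. □

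**Proof of Theorem 2:** Put $\eta=\delta/(4q^k)$ and $\Lambda=\lceil4/\eta^2\rceil$. Take $\mathcal T$ from Lemma 5 with $\kappa=\eta^2/(2\Lambda)$.

We handle each tuple $a\in D^k$ separately. Let $b_e=1$ if $a\notin R_e$, and $b_e=0$ otherwise. Start with weights $w_e=1$. While some $y\in\mathcal T$ satisfies
$$\sum_ew_ey_e(\varepsilon+\eta-b_e)\ge\eta^2M, \tag{6}$$
replace each $w_e$ by $w_e(1-y_e/2)$. Thus we lower the weights in regions where $a$ is forbidden so rarely that noise could explain it.

The potential $\sum_e(1-w_e)(\varepsilon+\eta-b_e)$ starts at 0, grows by at least $\eta^2M/2$ per round, and never exceeds $2M$. So there are at most $\Lambda$ rounds. Since the final potential is nonnegative,
$$\sum_e(1-w_e)b_e\le(\varepsilon+\eta)M. \tag{7}$$

Let $\chi\in\mathcal T$ be the indicator of $\{e:s^*[e]=a\}$, so that $\chi_eb_e\le\chi_eZ_e$. At termination (6) fails for $y=\chi$, and hence
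$$\eta\sum_e\chi_ew_e\le\eta^2M+\sum_e(Z_e-\varepsilon)\chi_ew_e .$$
Because $0\in\mathcal T$, the vector $(\chi_ew_e)_e$ belongs to
$$F=\Big\{\Big(\chi_e\exp\sum_{t=1}^\Lambda\ln(1-y^t_e/2)\Big)_e:\ y^1,\dots,y^\Lambda\in\mathcal T\Big\}\subseteq[0,1]^M.$$
This family is fixed before $Z$. The exponential is 1-Lipschitz on $(-\infty,0]$, and $\ln(1-z/2)$ is 1-Lipschitz on $[0,1]$. So $\mathrm{Rad}(F)\le\Lambda\,\mathrm{Rad}(\mathcal T)\le\eta^2M/2$. Lemma 1 with $t=\eta^4M/4$ now shows that, with probability $1-e^{-\Omega(M)}$,
$$\sum_e\chi_ew_e\le2\eta M. \tag{8}$$

Write $w^a$ for the final weights for tuple $a$, and assume (8) for all $q^k$ tuples. Keep each constraint $e$ independently with probability $\prod_{a\notin R_e}w^a_e$. By (7), the expected number deleted is at most $q^k(\varepsilon+\eta)M$. A false constraint is kept with probability at most $w_e^{s^*[e]}$. By (8), the expected number of false constraints kept is at most $2q^k\eta M=\delta M/2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(M)}$ neither count exceeds its expectation by more than $\delta M/2$. □

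## 7 Limits of Inference and Cleaning

**The Deletion Rate.** The coefficient $q^k$ in Theorem 2 cannot be lowered, even with unlimited computation.

**Proposition 2.** *Let $\varepsilon\le q^{-k}$ and fix any scopes of size $k$. There is a distribution over hidden states and $\varepsilon$-sound instances on which every procedure satisfies*
$$\mathbb E[\text{constraints deleted}]+q^k\,\mathbb E[\text{false constraints kept}]\ge q^k\varepsilon M .$$

**Proof:** Independently, let each constraint forbid one uniformly random tuple with probability $q^k\varepsilon$, and allow everything otherwise. This instance is $\varepsilon$-sound for every fixed $s^*$. Choose $s^*$ uniformly and independently of the instance. Each nontrivial constraint that is kept is then false with probability $q^{-k}$. □

**Computational Boundaries.** Consider $M$ random linear forms over $\mathbb F_p$, each with $k$ nonzero coefficients. In the *planted* case, the right-hand sides are the values at a uniform hidden vector, each independently changed to a random other value with probability $\varepsilon$. In the *null* case they are uniform. Let $\mathrm{LIN}(p,k,M)$ be the assumption that, for every constant $\varepsilon\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes these cases with constant advantage. Assumptions of this kind go back to Alekhnovich [2003].

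Call a language *noise tolerant* if for every $\delta>0$ there are $\varepsilon>0$, $d_0$, and a polynomial-time algorithm that achieves loss at most $\delta$, with probability at least $2/3$, on $\varepsilon$-sound instances of density at least $d_0$.

**Theorem 3.**

*(a) Assume $\mathrm{LIN}(p,3,dn)$ for all primes $p$ and constants $d$. Let $\Gamma$ contain all constants and all ternary relations definable from it. Then $\Gamma$ is noise tolerant if and only if it has bounded width.*

*(b) Let $k\ge3$ and $0<\gamma<k/2-1$, and assume $\mathrm{LIN}(2,k,n^{k/2-\gamma})$. Then for $q=2$ and some constants $\varepsilon,\delta>0$, no polynomial-time algorithm meets the guarantee of Theorem 2 with $M=n^{k/2-\gamma}$ constraints.*

**Proof:** (a) Theorem 1 gives one direction. Suppose that $\Gamma$ does not have bounded width. Then some subset of $D$ maps onto a nontrivial finite abelian group in such a way that the preimage of every three-variable linear equation with integer coefficients is definable from $\Gamma$ [Barto and Kozik, 2016, Theorem 3.8]. Choose a subgroup of prime order $p$. Every system of three-variable equations over $\mathbb F_p$ now translates into an instance over $\Gamma$.

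A planted system becomes an $\varepsilon$-sound instance. Noise tolerance with $\delta=1/4$ would give a state satisfying $3M/4$ constraints with probability at least $2/3$. In the null case, a fixed state satisfies the constraints independently, each with probability at most $1/2$. Such a state then exists with probability at most $q^ne^{-M/8}$, which tends to 0 for $d>8\ln q$. This distinguishes the two cases.

(b) Take $\varepsilon=2^{-k-3}$ and $\delta=\varepsilon/20$. Given a system that is either null or planted with noise rate $\varepsilon/2$, flip each right-hand side independently with probability $\varepsilon/2$. Clean the result. Accept if at most $M/4$ equations are deleted and at least $0.4\varepsilon M$ of the deleted equations are ones we flipped.

In the planted case the new system is $\varepsilon$-sound. With high probability at least $0.45\varepsilon M$ of the flipped equations are false, so a successful cleaner makes us accept. In the null case the flipped set is independent of the new system. A deleted set of size at most $M/4$ then contains at most $(\varepsilon/8+o(1))M$ flipped equations with high probability, and we reject. □

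We do not know whether the density term in Theorem 1 can be made polynomially small in $d$, or removed.

## 8 Related Work

Worst-case robust satisfiability was characterized by Barto and Kozik [2016]. Polynomial loss is known for special classes of languages [Dalmau *et al.*, 2019; Brakensiek *et al.*, 2026]. The lower bounds cited in Section 1 prevent any general worst-case analogue of Theorem 1, under the Unique Games Conjecture.

The closest result is that of Kolla *et al.* [2011]. They obtain linear loss, up to additive terms, for unique games in the "random edges, adversarial constraints" model. Their dependence on the domain size is much better than ours, but their algorithm is specific to permutation constraints. Makarychev *et al.* [2015] treat a semi-random model of correlation clustering. Both papers include algorithms that delete suspicious edges before rounding. We know of no earlier result of this type for all bounded-width languages, or of a cleaning theorem for arbitrary relations.

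Guruswami *et al.* [2023] nearly satisfy planted Boolean instances with $\tilde O(n^{k/2})$ arbitrary scopes, and identify most corrupted XOR constraints along the way. Their literal patterns come from a planting distribution, whereas our relations are adversarial. Anderson *et al.* [2026] allow adversarial negations on a random, possibly contaminated, hypergraph.

Several of our tools come from elsewhere. Reciprocal weights combined with an offset by the noise rate, as in Lemma 3, follow work on learning halfspaces with Massart noise [Diakonikolas *et al.*, 2019; Chen *et al.*, 2020]. The shifted Gaussian projections in Lemma 4 are the hash functions of Datar *et al.* [2004]. The odd case of Lemma 5 adapts refutation techniques of Abascal *et al.* [2021] and the degree normalization of Hsieh *et al.* [2023]. The reweighting loop in Theorem 2 is related to reliable agnostic learning [Kalai *et al.*, 2012] and multicalibration [Hébert-Johnson *et al.*, 2018].

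## References

[Abascal *et al.*, 2021] J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. In *SODA*, 2021.

[Alekhnovich, 2003] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[Anderson *et al.*, 2026] P. Anderson, P. Manohar, and J. Xu. Certifiable near-optimality: A simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367, 2026.

[Barto and Kozik, 2016] L. Barto and M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.*, 45(4), 2016. Numbering follows arXiv:1512.01157.

[Brakensiek *et al.*, 2026] J. Brakensiek, L. Ciardo, V. Guruswami, A. Potechin, and S. Živný. New algorithms and hardness results for robust satisfiability of (promise) CSPs. arXiv:2602.10368, 2026.

[Chen *et al.*, 2020] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

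[Dalmau *et al.*, 2019] V. Dalmau, M. Kozik, A. Krokhin, K. Makarychev, Y. Makarychev, and J. Opršal. Robust algorithms with polynomial loss for near-unanimity CSPs. *SIAM J. Comput.*, 48(6), 2019.

[Datar *et al.*, 2004] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[Diakonikolas *et al.*, 2019] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

[Fern, 2005] A. Fern. A simple-transition model for relational sequences. In *IJCAI*, 2005.

[Fern and Givan, 2004] A. Fern and R. Givan. Relational sequential inference with reliable observations. In *ICML*, 2004.

[Guruswami and Zhou, 2012] V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8, 2012.

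[Guruswami *et al.*, 2023] V. Guruswami, J.-T. Hsieh, P. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In *FOCS*, 2023.

[Hébert-Johnson *et al.*, 2018] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[Hsieh *et al.*, 2023] J.-T. Hsieh, P. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

[Kalai *et al.*, 2012] A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *JCSS*, 78(5), 2012.

[Khot *et al.*, 2007] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

[Kolla *et al.*, 2011] A. Kolla, K. Makarychev, and Y. Makarychev. How to play unique games against a semi-random adversary. In *FOCS*, 2011.

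[Kozik, 2021] M. Kozik. Solving CSPs using weak local consistency. *SIAM J. Comput.*, 50(4), 2021.

[Krivine, 1979] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

[Makarychev *et al.*, 2015] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. In *COLT*, 2015.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Tropp, 2015] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.
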